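# Multi-View Causal Representation Learning Has No Complete Identifiability Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose several views are observed together, each an unknown invertible function of a subset of causally related latent variables. Yao et al. (2024) introduced an *identifiability algebra*, a set of rules for reading the identifiable blocks of latents off the diagram of such a model. We prove that no effective set of rules can be both sound and complete. From any integer polynomial, we construct a diagram with a latent that is identifiable exactly when the polynomial has no integer zero. Block-identifiability is therefore undecidable, and the identifiable cases cannot even be enumerated. This remains true for faithful models. We also solve the problem for *ordered* diagrams, in which the causal order agrees with the order from shared to private latents. There, two conditions checkable in polynomial time are necessary and sufficient. They identify blocks that the original algebra misses, and they show that its complement rule is false in general.

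## 1 Introduction

A causal diagram tells a scientist what can be learned before any data are collected. For causal effects, this promise is fully kept: the do-calculus derives every identifiable effect (Shpitser & Pearl, 2006; Huang & Valtorta, 2006). Causal representation learning asks an earlier question, namely which causal *variables* can be recovered from entangled measurements. A single nonlinear measurement does not separate them (Hyvärinen & Pajunen, 1999), but several simultaneous ones can (Gresele et al., 2020; von Kügelgen et al., 2021; Daunhawer et al., 2023).

Yao et al. (2024) unified the multi-view results in a model where every view sees some of the latents. They proposed rules for intersections, complements and unions of identified blocks, with the aim of determining from the diagram alone exactly what is identifiable. This raises the question of whether their rules, or some extension of them, can do for representations what the do-calculus does for effects.

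We answer this question. Our contributions are:

1. We prove that deciding whether one given latent is identifiable from a given diagram is undecidable (Thm. 3.1). Every sound, effective system of rules misses infinitely many identifiable cases (Cor. 3.2).
2. We show that assuming faithfulness does not remove this obstacle (Thm. 3.3).
3. We give a sound and complete graphical criterion for ordered diagrams (Thm. 3.5), which corrects and completes the algebra on that class.

## 2 Problem Formulation

A *diagram* $\mathcal D=(G;S_1,\dots,S_K)$ consists of a directed acyclic graph $G$ on $[N]$ and subsets $S_k\subseteq[N]$. View $k$ *sees* the latents in $S_k$. The *visible* latents are $O=\bigcup_kS_k$.

**Assumption 2.1 (Models).** A model of $\mathcal D$ consists of latents $z\in\mathbb R^N$ and views $x_k=f_k(z_{S_k})$ such that:

1. each $f_k$ is a diffeomorphism from $\mathbb R^{S_k}$ onto the observation space $\mathcal X_k$;
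2. the law of $z$ factorizes over $G$, and each conditional distribution function $F_i(z_i\mid z_{\mathrm{pa}(i)})$ is smooth in all arguments, with positive derivative in $z_i$.

This is the setting of Yao et al. with smooth structural equations and full support. Two models of $\mathcal D$ are *equivalent* if they have the same observation spaces and the same law of $(x_1,\dots,x_K)$. Primes mark the second model.

**Definition 2.2 (Block-Identifiability).** A block $A\subseteq O$ is *identifiable* in $\mathcal D$ if, for any two equivalent models, the values $z_A$ and $z'_A$ computed from the same observation are related by a diffeomorphism.

For $i\in O$, let
$$U(i)=\bigcap_{k:\,i\in S_k}S_k .$$
Equivalent models are related by a *transition map* $z'_O=h(z_O)$ in which $h_i$ depends only on $z_{U(i)}$ (Lemma A.1). We say that $h$ *preserves* $A$ if $h_A$ depends only on $z_A$. A block is identifiable exactly when every transition map preserves it. In particular, identifiable blocks are closed under intersections and unions.

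> **Example 2.3.** Let $G$ be $1\to2\to3$, with views $\{1\}$, $\{2\}$ and $\{1,3\}$. The views alone allow $h_3$ to depend on $z_1$. The graph implies no marginal independence, so the rules of Yao et al. do not isolate $z_3$. Nevertheless, $z_3$ is identifiable by Thm. 3.5.

## 3 Identifiability Theory

**High-Level Overview.** We first show that diagrams can encode arbitrary Diophantine equations, with or without faithfulness. We then describe a class of diagrams on which a complete criterion exists. All proofs are in App. A.

**Theorem 3.1 (Undecidability of Block-Identifiability).** *There is an algorithm that takes a polynomial $\Pi\in\mathbb Z[n_1,\dots,n_d]$ and returns a diagram $\mathcal D_\Pi$, with all latents visible, and a latent $\star$, such that*
$$\{\star\}\text{ is identifiable in }\mathcal D_\Pi\iff \Pi\text{ has no zero in }\mathbb Z^d .$$

> **Intuition.** Call a nonzero off-diagonal derivative of $h$ a *leak*. The diagram is built so that a leak into $\star$ requires many other leaks at once. Missing edges force the leaks to satisfy linear dependencies. Read as incidences in the projective plane, these express any system of polynomial equations among smooth functions. Finally, some of the required leaks must occur at different points of the latent space, which forces certain functions to take all values in $[0,1]$. On that interval the equations can define $t\mapsto e^{2\pi\mathrm i nt}$ and require it to equal $1$ at $t=1$. This makes $n$ an integer.

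No algorithm decides whether an integer polynomial has an integer zero (Matiyasevich, 1970). The polynomials with a zero can be enumerated, so those without one cannot. Call a system of rules *effective* if an algorithm can enumerate its conclusions. Adding finitely many conclusions keeps a system effective, so we obtain the following.

**Corollary 3.2 (No Complete Algebra).** *The set of pairs $(\mathcal D,A)$ with $A$ identifiable in $\mathcal D$ is not recursively enumerable. Every sound and effective system of rules fails to derive infinitely many of them.*

**Discussion.** The corollary places no restriction on the form of the rules. They may use conditional independence, interventions, computer algebra or derivations of any length.

**What if models are required to be faithful?** Let $\mathcal D_\Pi^+$ be obtained from $\mathcal D_\Pi$ by adding a latent $\circ$ that is a parent of every other latent, is seen by every view, and also has a view of its own.

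**Theorem 3.3 (Faithful Models).** *If $\Pi$ has no integer zero, then $\{\star,\circ\}$ is identifiable in $\mathcal D_\Pi^+$. If $\Pi$ has one, then every total variation neighborhood of every latent law of $\mathcal D_\Pi^+$ contains the latent laws of two equivalent models whose transition map does not preserve $\{\star,\circ\}$. Consequently, Cor. 3.2 also holds when Defn. 2.2 is restricted to faithful models.*

**Where is a complete algebra possible?** The diagram $\mathcal D_\Pi$ contains private latents that cause shared ones. Content-style models usually assume the opposite direction, and the next definition extends that assumption to any number of views.

**Definition 3.4 (Twins, Covered Paths, Ordered Diagrams).** Two distinct visible latents are *twins* if the same views see them. This partitions $O$ into *classes*. A directed path $k\to i_1\to\dots\to i_r$ of visible latents is *covered* if $k\in U(i_a)$ for all $a$. A diagram is *ordered* if all latents are visible and the classes can be listed as $B_1,B_2,\dots$ so that
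$$\mathrm{pa}(i)\cup U(i)\subseteq B_1\cup\dots\cup B_a\qquad\text{for all }i\in B_a .$$

**Theorem 3.5 (Complete Criterion for Ordered Diagrams).** *In any diagram, an identifiable block $A$ satisfies:*

- *(a) if $i\in A$ has a twin, then $U(i)\subseteq A$;*
- *(b) every covered path that ends in $A$ starts in $A$.*

*In an ordered diagram, these conditions are also sufficient.*

> **Intuition.** Twins can be rotated into each other by an angle that depends on any latent always seen with them. The first variable of a covered path can be added to all later ones. In an ordered diagram, these two transformations account for every failure of identifiability.

**Discussion.** Condition (b) is one reachability test per latent, so the criterion takes polynomial time. Example 2.3 is ordered and has no twins or covered paths, so all its latents are identifiable.

The complement rule of Yao et al. states that if $C_1,C_2$ are identified and $z_{C_1\setminus C_2}$ is independent of $z_{C_1\cap C_2}$, then $C_1\setminus C_2$ is identifiable. This fails for $z\sim\mathcal N(0,I_3)$ with views $C_1=\{1,2,3\}$ and $C_2=\{1\}$, because rotating $(z_2,z_3)$ by the angle $z_1$ preserves the law of $z$.

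## 4 Related Work

**Multi-view identifiability.** Sun et al. (2024) and Benhamza et al. (2026) give sufficient conditions for identifying single latents from several modalities under sparsity constraints. Zheng et al. (2026) develop a set algebra for a different model, based on sparse mixing Jacobians. Exact characterizations exist for more restricted families, such as conditionally Gaussian dynamics with known visibility patterns (Gao & Sick, 2026) and block-structured factor models with orthogonality constraints (Cui & Xu, 2026). Gao and Sick also use inclusion between visibility patterns and rotations within a pattern. Treating the graph as given follows both the algebra of Yao et al. and causal component analysis (Liang et al., 2023).

**Triangular maps.** Thm. 3.5 builds on known ideas: measure-preserving rotations (Hyvärinen & Pajunen, 1999), the rigidity of one-dimensional monotone transport (Brehmer et al., 2022; Xi & Bloem-Reddy, 2023), and the sparsity of triangular maps under Markov properties (Spantini et al., 2018).

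**Undecidability.** Conditional independence implication is undecidable for discrete variables (Li, 2023; Kühne & Yashfe, 2022). Those results concern arbitrary lists of independences, whereas ours come from one acyclic graph, and we do not use them. Identifiability is decidable for some finitely parameterized families, such as hidden Markov models (Zubia & Jansen, 2026). We know of no earlier undecidability result for the identifiability of representations.

Our construction borrows four classical devices:

- von Staudt's encoding of arithmetic by incidences, used by Mnëv (1988) and, for Gaussian independence, by Boege (2021);
- the definition of integers through periodic functions (Adler, 1969; see Denef & Lipshitz, 1989);
- inducing paths, and independences that appear after an intervention (Verma & Pearl, 1990);
- dithered quantization (Schuchman, 1964).

## 5 Discussion and Conclusion

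The identifiability algebra can be completed on ordered diagrams and cannot be completed in general. Any complete and effective theory must therefore restrict the diagrams or the mechanisms, or change the notion of identifiability.

Our notion quantifies over all models of a diagram, or all faithful ones, as is usual for causal effects. We make no claim about identifiability for generic mechanisms. The diagrams $\mathcal D_\Pi$ are large and artificial, and it remains open how far beyond ordered diagrams decidability extends.

## References

- Adler (1969). Some recursively unsolvable problems in analysis. *Proc. AMS*.
- Benhamza, Clausel, Tami (2026). Identifiable multimodal causal representation learning under partial latent sharing. arXiv:2605.19135.
- Boege (2021). Incidence geometry in the projective plane via almost-principal minors of symmetric matrices. Preprint.
- Brehmer, de Haan, Lippe, Cohen (2022). Weakly supervised causal representation learning. *NeurIPS*.
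- Cui, Xu (2026). Statistical analysis of block structured latent variable models. arXiv:2608.10328.
- Daunhawer et al. (2023). Identifiability results for multimodal contrastive learning. *ICLR*.
- Denef, Lipshitz (1989). Decision problems for differential equations. *J. Symbolic Logic*.
- Gao, Sick (2026). Visibility patterns as a source of identifiability in causal representation learning. arXiv:2612.37461.
- Gresele et al. (2020). The incomplete Rosetta Stone problem. *UAI*.
- Huang, Valtorta (2006). Pearl's calculus of intervention is complete. *UAI*.
- Hyvärinen, Pajunen (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*.
- Kühne, Yashfe (2022). On entropic and almost multilinear representability of matroids. Preprint.
- Li (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inf. Theory*.
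- Liang et al. (2023). Causal component analysis. *NeurIPS*.
- Matiyasevich (1970). Enumerable sets are Diophantine. *Soviet Math. Dokl.*
- Mnëv (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346.
- Schuchman (1964). Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.*
- Shpitser, Pearl (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- Spantini, Bigoni, Marzouk (2018). Inference via low-dimensional couplings. *JMLR*.
- Spirtes, Glymour, Scheines (2000). *Causation, Prediction, and Search*. MIT Press.
- Sun et al. (2024). Causal representation learning from multimodal biomedical observations. arXiv:2411.06518.
- Verma, Pearl (1990). Equivalence and synthesis of causal models. *UAI*.
- von Kügelgen et al. (2021). Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*.
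- Xi, Bloem-Reddy (2023). Indeterminacy in generative models: characterization and strong identifiability. *AISTATS*.
- Yao, Xu, Lachapelle, Magliacane, Taslakian, Martius, von Kügelgen, Locatello (2024). Multi-view causal representation learning with partial observability. *ICLR*. arXiv:2311.04056.
- Zheng et al. (2026). Diverse dictionary learning. *ICLR*. arXiv:2604.17568.
- Zubia, Jansen (2026). On the computational complexity of hidden Markov model identification. arXiv:2610.09104.

## Appendix A: Proofs

### A.1 Transition Maps

**Lemma A.1 (Transition Maps).** *Equivalent models are related by a diffeomorphism $h$ of $\mathbb R^O$ that carries the law of $z_O$ to that of $z'_O$, with each $h_i$ depending only on $z_{U(i)}$. Conversely, every such $h$ between two latent laws of $\mathcal D$ arises from equivalent models. If $h$ preserves $D$, then $h_D$ is a diffeomorphism of $\mathbb R^D$.*

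*Proof.* If $h$ preserves $D$, its Jacobian is block triangular. So is the Jacobian of $h^{-1}$, which therefore preserves $D$ as well. This gives the last claim.

For equivalent models, put $h^k=f_k'^{-1}\circ f_k$. The tuple $(h^k(z_{S_k}))_k$ has the law of $(z'_{S_k})_k$. So the maps $h^k$ agree on shared coordinates almost surely, and hence everywhere by continuity and full support. They combine into a map $h$. Its component $h_i$ depends only on $z_{S_k}$ for every $k$ with $i\in S_k$, hence only on $z_{U(i)}$. Exchanging the models gives $h^{-1}$.

Conversely, such an $h$ preserves each $S_k$, and we take $f'_k=f_k\circ h_{S_k}^{-1}$. ∎

### A.2 Proof for Thm. 3.1

The proof has four steps:

1. We turn $\Pi$ into polynomial equations among smooth functions (Lemmas A.2 and A.3).
2. We turn these into linear dependencies (Lemma A.4) and define $\mathcal D_\Pi$.
3. We show that a transition map not preserving $\{\star\}$ yields an integer zero (Lemmas A.5–A.7).
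4. We build such a transition map from an integer zero (Lemmas A.8 and A.9).

#### Step 1: Equations among smooth functions

**Lemma A.2 (Dial Functions).** *There are smooth functions $\sigma=(\sigma_0,\sigma_1)$, $R$ and $\Psi_{j,l}$ of $X\in\mathbb R^{14}$, for $j\in\{0,1\}$ and $l\in[14]$, such that:*

1. *$\Psi_{j,l}$ does not depend on $X_l$, and $\Psi_{j,l}\,\partial_l\sigma_j=0$;*
2. *$(1-\Psi_{j,l})(R-j)=0$;*
3. *for each $v\in\mathbb Z^2$, $\sigma=v$ on some cube of side $1/2$;*
4. *every derivative of $\sigma$ is $O(1+|X|)$.*

*Proof.* Choose an injection $\iota:\mathbb Z^2\to\mathbb Z$ with $|\iota(v)|\ge|v|$. Choose smooth $\beta,\theta:\mathbb R\to[0,1]$ such that $\beta$ equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$, while $\theta$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

Let $H_v=\sum_{l}\beta(X_l-\iota(v))$, and let $H_v^l$ be the same sum without its $l$-th term. Put $H=\max_vH_v$ and $H^l=\max_vH^l_v$, so that $H-1\le H^l\le H$. Writing $v=(v_0,v_1)$, define
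$$\sigma_0=\sum_vv_0\,\theta(H_v-7),\qquad \sigma_1=\sum_vv_1\,\theta(H_v-13),$$
$$R=\theta(H-10),\qquad \Psi_{0,l}=\theta(H^l-8),\qquad \Psi_{1,l}=1-\theta(H^l-11).$$
Since $\sum_vH_v\le14$, at most one $H_v$ exceeds $7$. Thus $R=\sum_v\theta(H_v-10)$, and similarly for $\Psi_{j,l}$. All sums are locally finite, so all these functions are smooth.

Properties 1 and 2 follow from
$$\partial_l\sigma_0\ne0\Rightarrow H<8\Rightarrow\Psi_{0,l}=0,\qquad \partial_l\sigma_1\ne0\Rightarrow H>13\Rightarrow\Psi_{1,l}=0,$$
$$R\ne0\Rightarrow H>10\Rightarrow\Psi_{0,l}=1,\qquad R\ne1\Rightarrow H<11\Rightarrow\Psi_{1,l}=1 .$$
Property 3 holds on $[\iota(v)-\frac14,\iota(v)+\frac14]^{14}$. Property 4 holds because $H_v(X)>0$ implies $|v|\le|X|+1$. ∎

We use two *dials* $X,Y\in\mathbb R^{14}$ and four *switches* $s\in\{X,Y\}\times\{0,1\}$. For $s=(X,j)$ we write $\sigma_s=\sigma_j(X)$ and $\Psi_{s,l}=\Psi_{j,l}(X)$, and likewise for $Y$. When paired with $s$, the letter $l$ denotes a coordinate of the dial of $s$.

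A *system* consists of finitely many unknowns $\varphi_a$ and finitely many polynomial equations among them, with integer coefficients. Each unknown has a *scope*, which is a subset of the 28 dial coordinates. The unknowns include one, $\psi_{s,l}$, for each $s$ and $l$, whose scope is the dial of $s$ without $l$.

A *solution* assigns to each unknown a smooth real function of its scope so that the equations hold on all of $\mathbb R^{28}$. It is *active* if, for every $s$, some $\psi_{s,l}$ has a zero. It is *standard* if $\psi_{s,l}=\Psi_{s,l}$ for all $s,l$.

**Lemma A.3 (Defining the Integers).** *From $\Pi$ one can compute a system with two properties. If the system has an active solution, then $\Pi$ has an integer zero. If $\Pi$ has an integer zero, then the system has a standard solution.*

*Proof.* Take unknowns $r$ with scope $X$ and $\tilde r$ with scope $Y$, subject to
$$(1-\psi_{(X,j),l})(r-j)=0,\qquad(1-\psi_{(Y,j),l})(\tilde r-j)=0\qquad\text{for all }j,l. \tag{1}$$
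Take unknowns $n_0,\dots,n_d,\omega,\zeta$ with empty scope, subject to
$$n_0=1,\qquad \Pi(n_1,\dots,n_d)=0,\qquad(\omega-6)(7-\omega)=\zeta^2 .$$
For each $a\in\{0,\dots,d\}$, take fresh complex unknowns, each written as two real ones: $E$ with scope $X$, $\tilde E$ with scope $Y$, and $W_1,\dots,W_4$ with full scope. Impose
$$\begin{aligned}E-\tilde E&=(r-\tilde r)W_1,& E^2-\tilde E&=(2r-\tilde r)W_2,\\ E-1-\mathrm i\omega n_ar&=r^2W_3,& E-1&=(r-1)W_4 .\end{aligned}\tag{2}$$

In an active solution, (1) shows that $r$ takes the values $0$ and $1$. So it takes every value $t\in[0,1]$ at some point $X_t$ of a fixed compact segment. Choose $Y_t$ in the same way for $\tilde r$, and put $e(t)=E(X_t)$. The four equations in (2) give, in turn,
$$e(t)=\tilde E(Y_t),\qquad e(2t)=e(t)^2\ \ (t\le\tfrac12),\qquad e(t)=1+\mathrm i\omega n_at+O(t^2),\qquad e(1)=1 .$$
The third uses that $W_3$ is bounded on compact sets. Therefore
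$$1=\lim_{m\to\infty}e(2^{-m})^{2^m}=e^{\mathrm i\omega n_a}.$$
As $\omega\in[6,7]$, the case $a=0$ gives $\omega=2\pi$. Hence every $n_a$ is an integer.

Conversely, given an integer zero, set $\psi_{s,l}=\Psi_{s,l}$, $r=R(X)$, $\tilde r=R(Y)$, $\omega=2\pi$, $E=e^{2\pi\mathrm in_ar}$ and $\tilde E=e^{2\pi\mathrm in_a\tilde r}$. Then (1) holds by Lemma A.2, and (2) is solved by entire functions $W_1,\dots,W_4$ of $(r,\tilde r)$. ∎

Include the constants $\varphi_0=0$ and $\varphi_1=1$, with empty scope. After adding auxiliary unknowns of full scope, we may assume that every equation has the form
$$\varphi_c=(1-\varphi_a)\varphi_b+\varphi_a\varphi_{b'} .\tag{3}$$
Indeed, $a=0$ expresses equality and $b=0$ expresses a product. The equation $\chi=(1-\chi)\cdot1+\chi\cdot0$ defines $\chi=\frac12$. A sum $\varphi+\varphi'=\varphi''$ is then expressed by $(1-\chi)\varphi+\chi\varphi'=\chi\varphi''$. Negative terms are moved to the other side.

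#### Step 2: Linear dependencies and the diagram

We introduce the following *sources*:

- $e_1,e_2,e_3$, with empty scope;
- $P_a$ for each $a\ne0$, with the scope of $\varphi_a$, and we write $P_0:=e_1$;
- $Q_{ab}$ for each ordered pair $(a,b)$, with full scope;
- $y_s$ for each switch, whose scope is the dial of $s$.

A *configuration* assigns to each source $y$ a smooth $\mathbb R^3$-valued function $V_y$ of its scope, with $V_{e_m}$ a nonzero multiple of the $m$-th unit vector. It passes the *test* $y\lhd\Lambda$ if $V_y\in\mathrm{span}\{V_{\bar y}:\bar y\in\Lambda\}$ at every point. We use these tests:

- (T1) $e_1\lhd\{y,e_2,e_3\}$ for every $y$ of the form $P_a$ or $Q_{ab}$, together with $e_2\lhd\{P_1,e_1,e_3\}$ and $e_3\lhd\{P_1,e_1,e_2\}$.
- (T2) $P_a\lhd\{P_0,P_1\}$, $Q_{ab}\lhd\{P_a,e_3\}$ and $Q_{ab}\lhd\{P_b,e_2\}$.
- (T3) $Q_{ac}\lhd\{Q_{0b},Q_{1b'}\}$ for each equation (3).
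- (T4) $P_a\lhd\{e_1,y_s\}$ when $\varphi_a$ is $\psi_{s,l}$. We call this test *blind to $l$*.

Tests with $y\in\Lambda$ hold automatically and are discarded.

**Lemma A.4 (Incidence Encoding).** *A configuration passing all tests yields a solution in which $\varphi_a$ vanishes wherever $V_{P_a}\in\mathrm{span}\,V_{e_1}$. Conversely, a solution yields a configuration with $V_{y_s}=(0,1,1)$ and unit vectors $V_{e_m}$, in which each test holds as $V_y=\sum_{\bar y\in\Lambda}\lambda_{\bar y}V_{\bar y}$ with smooth coefficients. In (T4), these coefficients are $1$ and $\psi_{s,l}$.*

*Proof.* By (T1), the constant vector $V_{P_1}$ has three nonzero entries. Rescale the axes so that it is $(1,1,1)$. Also by (T1), the first entries of $V_{P_a}$ and $V_{Q_{ab}}$ never vanish. After dividing by them, (T2) gives these vectors the forms
$$(1,\varphi_a,\varphi_a)\qquad\text{and}\qquad(1,\varphi_a,\varphi_b),$$
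where $\varphi_a$ is a smooth function of the correct scope. Then (T3) is exactly (3).

For the converse, use these vectors as definitions. Each test then holds with coefficients that are polynomials in the $\varphi_a$. ∎

**The diagram $\mathcal D_\Pi$.** Number the tests $T$ and the switches $s$ jointly as $4,\dots,M$, so that $T$ and $s$ can serve as indices $m\in[M]$. We use the same symbol for a latent and its value. The latents are the *confounders* $u_1,\dots,u_M$ and $w_s$, which have no parents, and those in the table. We write $u_0:=\kappa_0$.

| Latent $v$ | Parents | Inputs $I(v)$ |
|---|---|---|
| $\kappa_0$ | none | none |
| $\kappa_m$, $m\in[M]$ | $u_{m-1},u_m$ | none |
| dial coordinate | earlier coordinates of its dial; $\kappa_s,w_s$ for both switches of that dial | none |
| source $y$ | $I(y)$ | its scope; $\kappa_1,\kappa_2,\kappa_3$ (only $\kappa_m$ if $y=e_m$); $\kappa_T$ for each test $T$ with left side $y$ |
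| $c_T$ | the sources in $T$; $\kappa_{T'}$ for all tests $T'\ne T$; all dial coordinates, except $l$ if $T$ is blind to $l$ | $\kappa_T$ |
| $q_s$ | $y_s,\kappa_2,\kappa_3$ | the dial of $s$ |
| $c_s$ | $q_s,w_s$ | $\kappa_s$ |
| $t_m$, $m\le3$ | $e_m$; $\kappa_T$ for all tests $T$ | $\kappa_m$ |
| $t_m$, $m\ge4$ | $c_m$ | $\kappa_m$ |
| $\star$ | $t_1,\dots,t_M,u_M$ | $\kappa_0$ |

The rows are in topological order. Each latent $v$ in the table has a view that sees exactly $\{v\}\cup I(v)$, and one further view sees all latents. Thus $U(v)=\{v\}\cup I(v)$ for every $v$ in the table, and $U(v)=[N]$ for confounders.

#### Step 3: From a transition map to an integer zero

Fix a transition map $h$. Call $\kappa_0,\dots,\kappa_M$ and the dial coordinates *basic*. On them, $h$ acts coordinatewise.

**Lemma A.5 (Leaks Propagate Linearly).** *Let $v$ be one of $c_T,q_s,t_m$. There are smooth functions $\alpha_{vp}$ such that, for every basic $\xi\notin\mathrm{pa}(v)$,*
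$$\partial_\xi h_v=\sum_{p\in\mathrm{pa}(v),\ p\text{ not basic}}\alpha_{vp}\,\partial_\xi h_p .\tag{4}$$

*Proof.* Let $D$ consist of $\mathrm{pa}(v)$ and all basic latents. Both $D$ and $D\cup\{v\}$ are preserved. So $h_v(\cdot,z_D)$ is a diffeomorphism of $\mathbb R$, with the same orientation for all $z_D$.

As $D$ contains no descendant of $v$, the conditional distribution function of $v$ given $z_D$ is $F_v$, and likewise in the second model. Therefore $F'_v(h_v\mid h_{\mathrm{pa}(v)})$ equals $F_v$ or $1-F_v$, according to the orientation. This holds almost everywhere, and so everywhere by continuity. The function $F_v$ does not involve $\xi$. Differentiating in $\xi$ gives (4) with $\alpha_{vp}=-(\partial_pF'_v/\partial_vF'_v)\circ h$. ∎

**Lemma A.6 (One Leak Requires the Others).**

1. *If $\partial_{\kappa_m}h_{t_m}\equiv0$ for some $m\in[M]$, then $\partial_{\kappa_0}h_\star\equiv0$.*
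2. *If $h_{q_s}$ does not depend on the dial of $s$, then $\partial_{\kappa_s}h_{c_s}\equiv0$.*

*Proof.* We treat both cases together, with this notation:

| Case | $b$ | $k$ | $w$ | $J$ | $C$ | $B$ |
|---|---|---|---|---|---|---|
| 1 | $\star$ | $\kappa_0$ | $u_M$ | $t_1,\dots,t_M$ | $\kappa_0,\dots,\kappa_M$ | $\kappa_m$ |
| 2 | $c_s$ | $\kappa_s$ | $w_s$ | $q_s$ | all basic latents | both dials |

Let $C^\circ=C\setminus(B\cup\{k\})$. The parents of $b$ are $J$ and $w$. The set $C\cup J$ is preserved, and by hypothesis $h_J$ depends only on $(z_J,z_{C^\circ})$. Every model satisfies
$$w\perp z_J\mid z_C\qquad\text{and}\qquad w\perp z_k\mid z_{C^\circ}.\tag{5}$$
The first holds because $z_J$ is a function of $z_C$ and of noise variables independent of $(w,z_C)$. For the second, in case 1 the vector $(\kappa_0,\dots,\kappa_{m-1})$ is independent of $(\kappa_{m+1},\dots,\kappa_M,u_M)$. In case 2, $w_s$ is independent of $(\kappa_0,\dots,\kappa_M)$.

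After changing the sign of $z'_b$ if necessary, $h_b(\cdot,z_k)$ is increasing. Compare the conditional distribution functions of $b$ given $z_C$ and $z_J=\zeta$ in the two models. By the first part of (5), for almost all $(z_C,\zeta)$ and all $\tau$,
$$\mathbb E\big[F_b(\tau\mid\zeta,w)\,\big|\,z_C\big]=\mathbb E'\big[F'_b\big(h_b(\tau,z_k)\mid h_J(\zeta,z_{C^\circ}),w'\big)\,\big|\,z'_C=h_C(z_C)\big].$$

Neither integrand involves $z_B$. Average both sides over the law of $z_B$ given $(z_k,z_{C^\circ})$. Since $h_C$ acts coordinatewise, it carries this law to the corresponding law in the second model. By the tower property and the second part of (5), the identity remains true almost everywhere with $C^\circ$ in place of $C$ in both conditionings.

Now fix $(z_{C^\circ},\zeta)$ such that it holds for almost all $z_k$. The left side does not involve $z_k$. The right side is a fixed strictly increasing function of $h_b(\tau,z_k)$. So $h_b(\tau,\cdot)$ is constant almost everywhere, and hence constant. ∎

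**Lemma A.7 (Extracting a Zero).** *If $h$ does not preserve $\{\star\}$, then $\Pi$ has an integer zero.*

*Proof.* By Lemma A.6(1), each $\partial_{\kappa_m}h_{t_m}$ is nonzero at some value of $(t_m,\kappa_m)$, the only variables on which it depends.

For a switch $s$, equation (4) at $t_s$ then gives $\partial_{\kappa_s}h_{c_s}\not\equiv0$. By Lemma A.6(2), there are a dial coordinate $l_s$, a value of $q_s$ and a point $o_s\in\mathbb R^{28}$ at which $\partial_{l_s}h_{q_s}\ne0$.

Freeze all $t_m$, $\kappa_m$ and $q_s$ at these values, and freeze the remaining non-dial latents at $0$. All quantities below are now functions of the dials. Define
$$V_y=(\partial_{\kappa_1}h_y,\ \partial_{\kappa_2}h_y,\ \partial_{\kappa_3}h_y),$$
which is a smooth function of the scope of $y$.

*This is a configuration.* For $m\le3$, equation (4) at $t_m$ gives $\partial_{\kappa_m}h_{e_m}\ne0$. The other two entries of $V_{e_m}$ vanish by the choice of $I(e_m)$.

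*It passes every test.* Let $T$ be $y\lhd\Lambda$. Among the sources in $T$, only $y$ has $\kappa_T$ as an input. So (4) at $t_T$ and at $c_T$ gives
$$0\ne\partial_{\kappa_T}h_{t_T}=\alpha_{t_Tc_T}\,\alpha_{c_Ty}\,\partial_{\kappa_T}h_y .$$
Hence $\alpha_{c_Ty}$ never vanishes. The latents $\kappa_1,\kappa_2,\kappa_3$ are neither parents nor inputs of $c_T$, so (4) also gives
$$0=\alpha_{c_Ty}V_y+\sum_{\bar y\in\Lambda}\alpha_{c_T\bar y}V_{\bar y}.\tag{6}$$
Thus $T$ is passed, and Lemma A.4 yields a solution.

*The solution is active.* Fix $s$, let $l=l_s$, and let $T$ be the test $P_a\lhd\{e_1,y_s\}$ belonging to $\psi_{s,l}$. At $o_s$, equation (4) at $q_s$ gives $\partial_lh_{y_s}\ne0$.

The coordinate $l$ is not a parent of $c_T$, and it is not an input of $c_T$, $P_a$ or $e_1$. So (4) at $c_T$ reads $0=\alpha_{c_Ty_s}\partial_lh_{y_s}$, and $\alpha_{c_Ty_s}(o_s)=0$. By (6), $V_{P_a}(o_s)\in\mathrm{span}\,V_{e_1}$, which gives $\psi_{s,l}(o_s)=0$.

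Lemma A.3 now provides an integer zero. ∎

#### Step 4: From an integer zero to a transition map

**Lemma A.8 (Hiding a Shift).** *There are a smooth positive product density $g$ on $\mathbb R^2$ and smooth positive densities $\rho(w,X\mid\kappa)$ on $\mathbb R^2\times\mathbb R^{14}$, for $\kappa\in\mathbb R^2$, under which both $w$ and*
$$w'=w+\kappa-\sigma(X)$$
*have density $g$ for every $\kappa$. The conditional distribution functions of $X_l$ given $(X_{<l},w,\kappa)$, and given $(X_{<l},w',\kappa)$, are smooth.*

*Proof.* Let $g$ and $g_0$ be the convolutions of the uniform density on $[0,1]^2$ with $\mathcal N(0,4I)$ and $\mathcal N(0,I)$, respectively. For each of them, the translates by $\mathbb Z^2$ sum to $1$. Completing the square gives
$$g_0(w-d)\le4e^{|d|^2/6}g(w)\qquad\text{for all }w,d\in\mathbb R^2 .$$

Put $d=\kappa-\sigma(X)$, and let $\mu$ be the standard Gaussian density on $\mathbb R^{14}$. Suppressing $\kappa$ in the notation, define $\eta(X)=\frac18\mu(X)e^{-|d|^2}$, $\bar\eta=\int\eta\le\frac18$, and
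$$g_1(w)=g(w)-\bar\eta\,g_0(w),\qquad g_2(w)=g(w)-\int\eta(X)\,g_0(w-d)\,dX .$$
Both are at least $g/2$. For each of them, the translates by $\mathbb Z^2$ sum to $1-\bar\eta$.

Let $\mu_v$, for $v\in\mathbb Z^2$, be translates of one smooth probability density, with $\mu_v$ supported in a cube on which $\sigma=v$. Set
$$\rho(w,X\mid\kappa)=\eta(X)g_0(w)+\frac1{1-\bar\eta}\sum_{v\in\mathbb Z^2}\mu_v(X)\,g_1(w)\,g_2(w+\kappa-v).$$
This is positive. The density of $w$ is $\bar\eta g_0+g_1=g$. The density of $w'$ is
$$g(w')-g_2(w')+\frac{g_2(w')}{1-\bar\eta}\sum_vg_1(w'-\kappa+v)=g(w').$$

It remains to check smoothness, in either of the coordinates $w$ and $w'$. By Lemma A.2(4), every derivative of the first term of $\rho$ is bounded by a polynomial in $|X|$ times $\mu(X)$. Every derivative of $g_1$ and $g_2$ in $(w,\kappa)$ is $O(e^{-c|w|^2})$ for some $c>0$, uniformly in $\kappa$. So every derivative of the $v$-th summand has Gaussian decay in $v$, locally uniformly in $(w,\kappa)$, and is supported in a cube of fixed size. We may therefore differentiate under all partial integrals over $X$. The conditional distribution functions are ratios of such integrals with positive denominators. ∎

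**Lemma A.9 (Building Equivalent Models).** *If $\Pi$ has an integer zero, some transition map does not preserve $\{\star\}$.*

*Proof.* Take a standard solution, and take $V_y$ and $\lambda_{\bar y}$ from Lemma A.4. Each $\varepsilon$ below is a fresh standard Gaussian variable.

*The first model.* Let $\kappa_0,u_1,\dots,u_M$ be independent standard Gaussians, and let $\kappa_m=u_{m-1}+u_m+\varepsilon$. Given $\kappa_0,\dots,\kappa_M$, the variable $u_M$ is Gaussian with some mean $\sum_{m=0}^M\gamma_m\kappa_m$ and some variance $\delta$.

We claim that $\gamma_0\ne0$. Like $u_M$, this mean is uncorrelated with $\kappa_0,\dots,\kappa_{M-1}$. The covariance matrix of the $\kappa_m$ is tridiagonal with ones next to the diagonal. So $\gamma_0=0$ would give $\gamma_1=\dots=\gamma_M=0$ successively, contradicting $\mathrm{Cov}(u_M,\kappa_M)=1$.

Draw each dial and its two confounders $w_s$ from $\rho$, given its two variables $\kappa_s$. By Lemma A.8, this factorizes as the graph requires. For the remaining latents, set
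$$y=\varepsilon,\qquad c_T=y-\sum_{\bar y\in\Lambda}\lambda_{\bar y}\bar y+\varepsilon\quad(T:\ y\lhd\Lambda),\qquad q_s=y_s+\varepsilon,\qquad c_s=q_s+w_s+\varepsilon,$$
$$t_m=e_m+\varepsilon\ \ (m\le3),\qquad t_m=c_m+\varepsilon\ \ (m\ge4),\qquad \star=-\sum_{m=1}^M\gamma_mt_m+\sqrt{1+\delta}\,\varepsilon .$$
If $T$ is blind to $l$, its coefficients $1$ and $\Psi_{s,l}$ do not depend on $l$. So this is a model of $\mathcal D_\Pi$.

*The map.* For $v\notin\{u_1,\dots,u_M\}$, put $v'=v+\Delta_v$. Here $\Delta_v=0$ for basic latents, and
$$\Delta_y=V_y\cdot(\kappa_1,\kappa_2,\kappa_3)+\sum_{T\text{ with left side }y}\kappa_T\quad\text{for sources other than the }y_s,$$
$$\Delta_{y_s}=\kappa_2+\kappa_3+\sigma_s,\qquad \Delta_{q_s}=\sigma_s,\qquad \Delta_{w_s}=\kappa_s-\sigma_s,$$
$$\Delta_{c_m}=\kappa_m,\qquad\Delta_{t_m}=\kappa_m,\qquad \Delta_\star=\gamma_0\kappa_0 .$$
Each $\Delta_v$ depends only on basic latents in $U(v)$.

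*The second model.* By Lemma A.8, the dials and the $w'_s$ again factorize as required. Rewriting each remaining equation in primed variables adds one extra term, and we check that this term depends only on parents.

- For a source $y$, the term is $\Delta_y$, a function of $I(y)=\mathrm{pa}(y)$.
- For $c_T$, it is $\kappa_T-\Delta_y+\sum_{\bar y}\lambda_{\bar y}\Delta_{\bar y}$. Here $\kappa_T$ cancels, and $\kappa_1,\kappa_2,\kappa_3$ cancel by Lemma A.4. Only the dials and the other $\kappa_{T'}$ remain. If $T$ is blind to $l$, the dials enter only through $\Psi_{s,l}\sigma_s$, which does not depend on $l$ by Lemma A.2(1).
- For $q_s$, it is $-\kappa_2-\kappa_3$.
- For $t_m$ with $m\le3$, it is minus a sum of variables $\kappa_T$.
- For $c_s$, and for $t_m$ with $m\ge4$, it is zero.

Finally,
$$\star'=-\sum_{m=1}^M\gamma_mt'_m+\sum_{m=0}^M\gamma_m\kappa_m+\sqrt{1+\delta}\,\varepsilon .$$
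In the second model, keep the equations of the $u_m$ and $\kappa_m$, and replace this last equation by
$$\star'=-\sum_{m=1}^M\gamma_mt'_m+u'_M+\varepsilon .$$
The new equation respects the graph. Once the $u'_m$ are integrated out, it gives the same conditional law of $\star'$, by the definition of $\gamma_m$ and $\delta$. So our map carries the first model to the second on all latents other than $u=(u_1,\dots,u_M)$.

In each model, the law of $u$ given all other latents is Gaussian, with a linear mean $\bar u$ and a constant nonsingular covariance $\Sigma$. Extend the map by $u'=\bar u'+\Sigma'^{1/2}\Sigma^{-1/2}(u-\bar u)$. By Lemma A.1, the result is a transition map. It satisfies $\partial_{\kappa_0}h_\star=\gamma_0\ne0$. ∎

Lemmas A.7 and A.9 together prove Thm. 3.1. ∎

### A.3 Proof for Thm. 3.3

Suppose that $\Pi$ has no integer zero, and let $h$ be a transition map of $\mathcal D_\Pi^+$. It preserves $\{\circ\}$. For each value of $z_\circ$, it therefore restricts to a diffeomorphism of the other coordinates. This restriction carries one conditional law to the other, for almost every value and then for every value by continuity of the densities. It is thus a transition map of $\mathcal D_\Pi$. By Thm. 3.1, $h_\star$ depends only on $\star$ and $z_\circ$.

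Now suppose that $\Pi$ has an integer zero, and fix any reference model of $\mathcal D_\Pi^+$. We deform the two models and the map of Lemma A.9 smoothly, in three stages.

1. Let $\tau$ decrease from $1$ to $0$. Multiply $\Delta_v$ by $\tau$ for every non-confounder $v$, and multiply the confounder in the equation of $c_s$ by $\tau$. In the second model, use $\star'=-\sum_m\gamma_mt'_m+\tau u'_M+\sqrt{1+\delta-\tau^2\delta}\,\varepsilon$. The checks in Lemma A.9 hold for every $\tau$. At $\tau=0$, the map changes only the $w_s$, which then affect only the dials.

2. The models now differ only in the densities $\rho$ and $\rho'$ of $(w,X)$ given $\kappa$, for each dial. These have the same $w$-marginal and the same $X$-marginal. Move $\rho'$ to $\rho$ along a straight line, and let $h_w$ be the increasing triangular map between the two conditional laws of $w$ given $(X,\kappa)$. This map starts as the shift and ends as the identity. It is smooth in all variables, since the densities are positive and all their derivatives have locally uniform Gaussian decay in $w$.

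3. The models now coincide and $h$ is the identity. Move each conditional distribution function along a straight line to that of the reference model.

Give $z_\circ$ its reference law and set $h_\circ=z_\circ$. For $z_\circ\le-L-1$, use the pair from Lemma A.9. As $z_\circ$ runs from $-L-1$ to $-L$, pass through the three stages, with a smooth parameter that is constant near each junction. For $z_\circ\ge-L$, use the reference model.

This gives two equivalent models of $\mathcal D^+_\Pi$ whose transition map does not preserve $\{\star,\circ\}$. Both latent laws are within $\mathbb P(z_\circ<-L)$ of the reference law in total variation.

For the last claim, choose a faithful reference model. A linear Gaussian one exists for every acyclic graph (Spirtes et al., 2000). Conditional independence passes to total variation limits, since along a subsequence the finitely many marginal densities involved converge almost everywhere. Each of the finitely many dependences of the reference model therefore holds in both models for large $L$, so both are faithful. ∎

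### A.4 Proof for Thm. 3.5

**Necessity of (a).** Let $i\in A$ have a twin $i'$, and let $k\in U(i)\setminus A$. Take independent standard Gaussian latents. If $k$ is a twin of $i$, rotate $(z_i,z_k)$ by $\pi/4$. Otherwise, rotate $(z_i,z_{i'})$ by the angle $z_k$. Either map preserves the law, so it is a transition map by Lemma A.1. It does not preserve $A$.

**Necessity of (b).** Let $k\to i_1\to\dots\to i_r$ be covered, with $i_r\in A$ and $k\notin A$. Set $z_{i_a}=z_{i_{a-1}}+\varepsilon$ for $a\ge2$, and let all other latents be independent standard Gaussians. Adding $z_k$ to every $z_{i_a}$ changes only the equation of $i_1$, of which $k$ is a parent. This is a transition map that does not preserve $A$.

**Sufficiency.** Let the diagram be ordered, let $A$ satisfy (a) and (b), and let $h$ be a transition map. By (a), $A$ is a union of classes.

Each prefix $L_a=B_1\cup\dots\cup B_a$ is preserved and closed under parents. Apply the change of variables formula to $L_a$ and to $L_{a-1}$, and divide. As all densities are continuous, we obtain the following for every $z_{L_{a-1}}$:

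$(\ast)$ The map $h_{B_a}(\cdot,z_{L_{a-1}})$ carries the law of $z_{B_a}$ given $z_{L_{a-1}}$ to the law of $z'_{B_a}$ given $z'_{L_{a-1}}=h_{L_{a-1}}(z_{L_{a-1}})$.

We show by induction on $a$ that $A\cap L_a$ is preserved. Assume this for $A_0=A\cap L_{a-1}$. There is nothing to prove if $B_a$ is disjoint from $A$, and (a) settles the case $|B_a|\ge2$. So let $B_a=\{i\}\subseteq A$.

Suppose that $h_i$ depends on some class outside $A$, and let $B$ be the last such class. Put
$$W=\{v\in L_a\setminus(A_0\cup B):B\subseteq U(v)\},\qquad D=L_a\setminus W .$$
The set $W$ is a union of classes later than $B$, and $W\cap A=\{i\}$. By the choice of $B$, the function $h_i$ depends only on $(z_i,z_D)$.

The set $\{v\in L_a:B\not\subseteq U(v)\}$ contains $U(v)$ for each of its members, so it is preserved. Its union with $A_0$ is $D\setminus B$. Adding $U(k)$ for any $k\in B$ gives $D$. Hence both $D\setminus B$ and $D$ are preserved.

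Fix $z_D$ and draw the classes of $W$ in order from their conditional laws. Do the same in the second model with $z'_D=h_D(z_D)$. Applying $(\ast)$ class by class shows that $h$ carries the first law to the second. In particular, the monotone map $h_i(\cdot,z_D)$ carries the resulting law $\nu$ of $z_i$ to the resulting law $\nu'$ of $z'_i$. Both laws have continuous, strictly increasing distribution functions.

The law $\nu$ can depend on $z_k$, for $k\in B$, only through a directed path from $k$ to $i$ whose other vertices lie in $W$. Such a path would be covered, contrary to (b). So $\nu$ depends only on $z_{D\setminus B}$. Likewise, $\nu'$ depends only on $z'_{D\setminus B}$, which is a function of $z_{D\setminus B}$.

A monotone map between two such laws is determined by its orientation, and the orientation of $h_i(\cdot,z_D)$ is constant. Thus $h_i$ does not depend on $z_B$, a contradiction. ∎
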